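\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Be}{\mathcal{B}^{\mathrm e}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Valid Stopping in Generator--Verifier Loops\\ from Logarithmically Many Oracle Calls per Run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generator--verifier loops rely on a cheap verifier because ground truth is expensive. Hegazy, Jordan, and Dieuleveut (2026) control the false discovery rate of such a loop at level $\alpha$ by calibrating the scale of online $e$-BH on logged runs. Their calibration assumes an oracle label for all $T$ proposals of every run and has no power guarantee. We obtain the same finite-sample error guarantee, under the same distributional assumptions, while labeling only logarithmically many proposals per run. For i.i.d.\ runs, our rule also stops no later than the best valid scale with probability $1-\eps$, however fine the grid of scales. It makes $\log^2T/(\alpha\eps^2)$ oracle calls in expectation, up to logarithmic factors that do not involve $T$. We prove a matching lower bound, and show that any method based on fully labeled runs needs $\Omega(T\log T/(\alpha\eps^2))$ calls.
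\end{abstract}

\section{Introduction}\label{sec:intro}

In a generator--verifier loop, a model proposes candidates and revises them in response to an inexpensive score. The score stands in for an oracle, such as a costly simulation or an expert review, that cannot be consulted at every round. A generator that adapts to the score can learn to exploit it, so the decision to accept proposals and stop calls for a statistical guarantee.

\citet{hegazy2026} provide one. They attach an $e$-value to each proposal, run the online $e$-Benjamini--Hochberg ($e$-BH) procedure with its error budget multiplied by a scale $\lambda$, and select $\lambda$ by \emph{robust-core} conformal risk control (CRC). Their main result (Theorem~5) bounds the false discovery rate (FDR) by $\alpha$ at every stopping time until $\kappa$ proposals have been accepted, under arbitrary dependence within a run.

That theorem leaves two problems. It assumes fully labeled calibration runs, so each logged run of length $T$ costs $T$ calls to the very oracle that the loop is meant to avoid. It also does not say how large the selected scale is. We show that on a sufficiently fine grid the robust core can accept nothing, however many runs are logged. We address both problems by determining how many oracle calls it takes to calibrate a rule that is both valid and powerful.

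\paragraph{Contributions.} First, Section~\ref{sec:single} shows that the accepted sets of online $e$-BH overlap heavily across times and scales. As a result, $O(\log T)$ labels carry information about the entire loss profile of a run. Second, Sections~\ref{sec:multilevel} and~\ref{sec:end} turn this into our main result, Theorem~\ref{thm:main}. It retains the FDR guarantee of \citet{hegazy2026}, reduces the cost per run from linear to logarithmic in $T$, and adds a power guarantee that needs no margin or monotonicity condition. Third, Section~\ref{sec:lower} proves a lower bound against all adaptive labeling strategies. For fixed small $\alpha$ and $\eps$ and scales in $[1,16]$, the worst-case cost of calibration is $\Theta(\log^2T)$ oracle calls, whereas fully labeled logs cost $\Omega(T\log T)$.

\paragraph{Outline.} Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:single} and~\ref{sec:multilevel} estimate the loss of one run and the average loss of many runs. Section~\ref{sec:end} states the full procedure and compares it with the robust core. Section~\ref{sec:lower} gives the lower bound. The longer proofs are in Appendix~\ref{app:proofs}.

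\section{Setting and Overview}\label{sec:setting}

We use the model of \citet{hegazy2026}. A run has rounds $t=1,\ldots,T$. Each round produces a proposal, a verifier score, and a hidden label $Y_t\in\{0,1\}$. We write $Z_t\coloneqq1-Y_t$ for the indicator that the proposal is incorrect, or \emph{null}. Dependence within a run is unrestricted.

\paragraph{Logged runs and $e$-values.} A statistic $E_t\ge0$ is computed from the scores up to round $t$ by a rule that is the same for all runs and may have been fitted on a separate data set $\Be$. There are $n$ calibration runs and one test run. We use two conditions.
\begin{itemize}
\item[(A1)] The $n+1$ runs are exchangeable and jointly independent of $\Be$.
\item[(A2)] $\esp[E_tZ_t]\le1$ for every $t$.
\end{itemize}
Condition (A1) is the hypothesis of their Theorem~5. Condition (A2) follows from the $e$-value property $\esp[E_t\mid Y_t=0]\le1$, which their construction satisfies by their Proposition~1.

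\paragraph{Accepted sets.} Fix $\alpha\in(0,1)$, a target count $\kappa\ge1$, and weights $\gamma_t\ge0$ with $\sum_t\gamma_t\le1$. Put $a_t\coloneqq1/(\alpha\gamma_tE_t)\in(0,\infty]$ and $\nu_t(x)\coloneqq|\{s\le t:a_s\le x\}|$. At scale $\lambda\ge0$, online $e$-BH \citep{fischer2024} accepts
\begin{equation}\label{eq:ebh}
R_t(\lambda)\coloneqq\{s\le t:a_s\le\lambda k_t(\lambda)\},
\qquad
k_t(\lambda)\coloneqq\max\{k\in\mathbb Z_{\ge0}:\nu_t(\lambda k)\ge k\}.
\end{equation}
These sets grow with both $t$ and $\lambda$, and $R_t(0)=\emptyset$. Maximality of $k_t(\lambda)$ gives $|R_t(\lambda)|=k_t(\lambda)$. Let $\tau_\kappa(\lambda)\coloneqq\inf\{t:|R_t(\lambda)|\ge\kappa\}\wedge T$, and let $\acal(\lambda)$ be the chain of nonempty sets $R_t(\lambda)$ with $t\le\tau_\kappa(\lambda)$. The \emph{loss profile} of the run is its largest false discovery proportion,
\begin{equation*}
\ell(\lambda)\coloneqq\max_{A\in\acal(\lambda)}\FDP(A),
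\qquad
\FDP(A)\coloneqq\frac1{|A|\vee1}\sum_{s\in A}Z_s,
\end{equation*}
with $\ell(\lambda)=0$ for an empty chain. We write $\ell_i$ for the profile of calibration run $i$. In risk statements, $\ell$ refers to the test run.

\paragraph{Validity, power, and cost.} Let $\Lambda\subset(0,\infty)$ be a finite grid of any size, with endpoints $\lambda_-\le\lambda_+$. A \emph{calibration procedure} sees the verifier scores of the calibration runs, pays one oracle call for each label it requests, and returns $\widehat\lambda\in\Lambda\cup\{0\}$. It may be randomized and adaptive. It is \emph{valid} if $\esp[\ell(\widehat\lambda)]\le\alpha$.

Larger scales are preferred, so the benchmark for power is the largest valid scale,
\begin{equation*}
\lambda^\star\coloneqq\max\{\lambda\in\Lambda\cup\{0\}:\esp[\ell(\lambda)\mid\Be]\le\alpha\}.
\end{equation*}
When $\widehat\lambda\ge\lambda^\star$, the calibrated rule has accepted, at every round, all that the benchmark has accepted, and it stops no later. We seek a valid procedure with $\Pr(\widehat\lambda<\lambda^\star)\le\eps$ and few oracle calls. Labels spent on $\Be$ are not counted in this cost. Section~\ref{sec:end} explains how to do without $\Be$.

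\section{Related Work}\label{sec:related}

\paragraph{Calibration under non-monotone losses.} The profile $\ell$ is not monotone, so the original CRC guarantee \citep{angelopoulos2024} does not apply. Besides the robust core, the available tools include multiple testing over the grid \citep{angelopoulos2025} and algorithmic stability \citep{angelopoulos2026,prinster2026}. \citet{aldirawi2026} use uniform concentration to bound the excess risk by $O(\sqrt{\log|\Lambda|/n})$. All of these methods take evaluated losses as input. Our final selection step is also a uniform concentration argument, based on the ghost sample of \citet{vapnik1971}. The new ingredient is a way to carry it out without evaluating the losses.

\paragraph{Label-efficient inference.} \citet{zrnic2024} and \citet{xu2024} save labels by choosing which examples to label. Here an example is a whole run, and Theorem~\ref{thm:lower} shows that choosing among runs cannot remove the factor $T$. \citet{yu2026} verify only some candidates within each example, with the aim of recovering the threshold of a conformal prediction set exactly.

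Closest to Section~\ref{sec:single} is work on evaluating ranked lists from sampled judgments \citep{aslam2006}. In particular, \citet{sabharwal2017} approximate the precision curve of one list of length $N$ from $O(\log N)$ labels under a monotonicity assumption. One list corresponds to one chain of sets. We must handle a different chain at every scale, with arbitrary labels.

\paragraph{Techniques.} We borrow sensitivity sampling from \citet{langberg2010}, the use of separate samples to locate and evaluate a maximum from \citet{vanhasselt2010}, multilevel Monte Carlo from \citet{giles2008}, and median amplification from \citet{nemirovsky1983}. The last step of our lower bound is a standard change of measure in the style of \citet{assouad1983} and \citet{auer2002}. To our knowledge, the two structural results on online $e$-BH (Lemmas~\ref{lem:overlap} and~\ref{lem:embed}) and the resulting bounds on oracle calls are new.

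\section{Estimating a Loss Profile from Few Labels}\label{sec:single}

Fix one run. A label matters most when it belongs to a small accepted set, so we define
\begin{equation*}
r_s\coloneqq\min\{|A|:s\in A\in\acal(\lambda),\ \lambda\in\Lambda\},
\end{equation*}
with $r_s=\infty$ if no such set exists. Changing $Z_s$ moves the profile by at most $1/r_s$, and $r_s$ can be computed without labels. For a general family of chains, $\sum_s1/r_s$ can be as large as $T$. The step-up rule in Equation~(\ref{eq:ebh}) makes it logarithmic. Let $H\coloneqq1+\lfloor\log_2(\lambda_+/\lambda_-)\rfloor$.

\begin{lemma}[Overlap of accepted sets]\label{lem:overlap}
For every integer $k\ge1$, fewer than $2Hk$ rounds have $r_s\le k$. Consequently, $\sum_{s\le T}1/r_s\le2H\log(eT)$.
\end{lemma}
\begin{proof}
Cover $\Lambda$ by $H$ intervals of the form $[\mu,2\mu]$ and fix one of them. Consider the pairs $(t,\lambda)$ with $\lambda\in[\mu,2\mu]$ and $k_t(\lambda)\le k$. If there are any, let $(t',\lambda')$ be one with the largest time. For each such pair, every $s\in R_t(\lambda)$ satisfies $s\le t'$ and $a_s\le2\mu k\le2k\lambda'$. The union of these sets therefore has at most $\nu_{t'}(2k\lambda')$ elements. This count is less than $2k$ because $2k>k_{t'}(\lambda')$.

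Summing over the intervals proves the first claim. It follows that the $i$th smallest value of $r_s$ exceeds $i/(2H)$, which gives the second.
\end{proof}

The $e$-value property controls the part of this sum that comes from nulls. The argument is the usual self-consistency bound for $e$-BH \citep{wang2022,fischer2024}.

\begin{lemma}[Null mass]\label{lem:null}
Let $\psi\coloneqq\sum_sZ_s/r_s$. Under \emph{(A2)}, $\esp[\psi]\le\alpha\lambda_+$.
\end{lemma}
\begin{proof}
If $s\in A\in\acal(\lambda)$, then $a_s\le\lambda|A|$. Hence $1/r_s\le\lambda_+\alpha\gamma_sE_s$. Multiply by $Z_s$, take expectations, and sum over $s$.
\end{proof}

Given a resolution $b\ge1$, set $\pi_s\coloneqq\min\{1,b/r_s\}$. Draw independent variables $\xi_s,\xi'_s\sim\mathrm{Bernoulli}(\pi_s)$ and request the label of round $s$ if either equals one. For an accepted set $A$, let
\begin{equation*}
\widehat f(A)\coloneqq\frac1{|A|}\sum_{s\in A}\frac{\xi_sZ_s}{\pi_s},
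\qquad
\widehat f'(A)\coloneqq\frac1{|A|}\sum_{s\in A}\frac{\xi'_sZ_s}{\pi_s}.
\end{equation*}
Let $\widehat A(\lambda)$ be the smallest maximizer of $\widehat f$ over $\acal(\lambda)$. Our estimate is
\begin{equation*}
\widehat\ell^{\,b}(\lambda)\coloneqq\widehat f'\bigl(\widehat A(\lambda)\bigr),
\end{equation*}
or zero if the chain is empty. The same labels serve all scales. By Lemma~\ref{lem:overlap}, their expected number is at most $4bH\log(eT)$.

\begin{proposition}[Single-run error]\label{prop:single}
Let $D\coloneqq1+\lceil\log_2T\rceil$, fix $W>0$, and set $V\coloneqq65\{1+\log(1+2W)\}$. For every fixed run and every $\lambda\in\Lambda$,
\begin{equation*}
\esp\Bigl[\bigl(\widehat\ell^{\,b}(\lambda)-\ell(\lambda)\bigr)^2\Bigr]
\le\frac Vb\Bigl(\ell(\lambda)+\frac{2\psi}W\,\one\{W<D\}\Bigr),
\end{equation*}
where the expectation is over the sampling variables.
\end{proposition}

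The choice $W=D$ removes the second term and gives $V=O(\log\log T)$. Lemma~\ref{lem:null} will let us choose $W$, and hence $V$, without dependence on $T$.

\section{Multilevel Estimation of the Risk Curve}\label{sec:multilevel}

We now estimate $\bar\ell\coloneqq q^{-1}\sum_{i\le q}\ell_i$, where the integer $1\le q\le(n+1)/2$ is the only tuning parameter. Define
\begin{equation}\label{eq:parameters}
M\coloneqq\min\{|\Lambda|,2qT^2+1\},\qquad
u\coloneqq\log(2qM),\qquad
\delta\coloneqq\sqrt{2u/q},\qquad
W\coloneqq\min\{D,2\lambda_+/\delta^4\}.
\end{equation}
Let $V$ be as in Proposition~\ref{prop:single}. In this section we assume $\delta<1$, which forces $q\ge2$ and hence $u>1$.

The number $M$ counts the scales that can be told apart. The chain $\acal(\lambda)$ of a run depends on $\lambda$ only through the comparisons $\lambda\ge a_s/k$ with $s,k\le T$. Any $2q$ runs therefore split $\Lambda$ into at most $M$ classes on which all of their chains are constant.

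The estimate $\widehat\ell^{\,b}$ is biased, and using a high resolution on every run would be wasteful. We instead correct many coarse estimates with a few fine ones. Set $L\coloneqq\lceil\log_2(16V/\delta^2)\rceil$ and adopt the convention $\widehat\ell^{\,1/2}\equiv0$. For $l=0,\ldots,L$, a \emph{level-$l$ difference} is the curve
\begin{equation*}
\widehat\ell_I^{\,2^l}-\widehat\ell_I^{\,2^{l-1}},
\end{equation*}
computed on a run $I$ drawn uniformly from $\{1,\ldots,q\}$ with fresh sampling variables. Average $6(L+1)2^{L-l}$ independent level-$l$ differences, and let $G$ be the sum of these averages over $l$. Finally, let $\widetilde\ell$ be the pointwise median of $n_{\mathrm{rep}}$ independent copies of $G_+\coloneqq\max\{G,0\}$, where $n_{\mathrm{rep}}$ is the least odd integer that is at least $8u$. Independence here is conditional on the runs.

\begin{proposition}[Uniform accuracy and cost]\label{prop:multi}
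Under \emph{(A1)} and \emph{(A2)}, with probability at least $1-\delta^2-1/(2q)$,
\begin{equation}\label{eq:accuracy}
\Bigl|\sqrt{\widetilde\ell(\lambda)}-\sqrt{\bar\ell(\lambda)}\Bigr|\le\delta
\qquad\text{for all }\lambda\in\Lambda.
\end{equation}
For every realization of the runs, the expected number of oracle calls is at most $5760\,qHV(L+1)^2\log(eT)$. If $W$ is set to $D$ instead, both claims hold without \emph{(A2)}.
\end{proposition}

\section{End-to-End Valid and Powerful Stopping}\label{sec:end}

\subsection{The calibrated rule}

Algorithm~\ref{alg:main} compares $\widetilde\ell$ with a threshold slightly above $\alpha$, so that $\lambda^\star$ passes even when its risk equals $\alpha$. It pays for this tolerance by returning the fallback $0$ with a small probability.

\begin{algorithm}[ht]
\caption{Calibration from Sampled Labels}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Unlabeled calibration runs $1,\ldots,q$, grid $\Lambda$, level $\alpha$, target count $\kappa$.
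\STATE Compute $\delta$ from Equation~(\ref{eq:parameters}). If $\delta\ge1$, return $\widehat\lambda=0$.
\STATE Request the sampled labels and compute $\widetilde\ell$ as in Section~\ref{sec:multilevel}.
\STATE Let $\lambda^\dagger$ be the largest $\lambda\in\Lambda$ with $\widetilde\ell(\lambda)\le(\sqrt\alpha+2\delta)^2$, or $0$ if there is none.
\STATE Return $\widehat\lambda=\lambda^\dagger$ with probability $\alpha/(\sqrt\alpha+5\delta)^2$, and $\widehat\lambda=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[End-to-end FDR control, power, and oracle cost]\label{thm:main}
Assume \emph{(A1)} and \emph{(A2)}. For every $\kappa\ge1$, every finite grid $\Lambda$, and every $1\le q\le(n+1)/2$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] $\esp[\ell(\widehat\lambda)]\le\alpha$. In particular, $\esp[\FDP(R_\tau(\widehat\lambda))]\le\alpha$ for every stopping time $\tau\le\tau_\kappa(\widehat\lambda)$.
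\item[(ii)] If the runs are i.i.d., then
\begin{equation*}
\Pr(\widehat\lambda<\lambda^\star)\le\frac{12\delta}{\sqrt\alpha}=12\sqrt{\frac{2\log(2qM)}{\alpha q}}.
\end{equation*}
\item[(iii)] The expected number of oracle calls is at most $C\,qH\log(eT)\,V\log^2(V/\delta)$, where $C$ is a universal constant.
\end{enumerate}
With $W=D$, all three statements hold without \emph{(A2)}.
\end{theorem}

Part (i) is the conclusion of Theorem~5 of \citet{hegazy2026}. Parts (ii) and (iii) have no counterpart there. The last sentence allows $E_t$ to be any nonnegative function of the raw verifier scores. The split $\Be$ can then be dropped, and part (iii), with $V=O(\log\log T)$, counts every label in the pipeline. All requests are chosen before any label is seen, so they can be sent to the oracle in one batch.

\begin{corollary}[Total cost]\label{cor:cost}
Let the runs be i.i.d.\ and satisfy \emph{(A1)} and \emph{(A2)}. Let $\Lambda\subset[1,\infty)$ and $\eps\in(0,1)$. There is a choice $q=O\bigl(\log(eT/(\alpha\eps))/(\alpha\eps^2)\bigr)$ such that, whenever $n\ge2q-1$, Algorithm~\ref{alg:main} is valid, satisfies $\Pr(\widehat\lambda<\lambda^\star)\le\eps$, and makes
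\begin{equation*}
O\left(\frac{\log^2(eT)}{\alpha\eps^2}\,\log^5\frac{e\lambda_+}{\alpha\eps}\right)
\end{equation*}
oracle calls in expectation. The implied constants are universal.
\end{corollary}

\subsection{Comparison with the robust core}

The robust core does not satisfy part (ii), even with all labels available. We first recall its definition. For a hypothetical test profile $w:\Lambda\to[0,1]$, scan the grid downward, starting from $\mathcal C=\emptyset$, and add $\lambda$ to $\mathcal C$ when
\begin{equation*}
\sum_{i\le n}\max_{\mathcal C\cup\{\lambda\}}\ell_i+\max_{\mathcal C\cup\{\lambda\}}w\le c_n\coloneqq(n+1)\alpha.
\end{equation*}
The output $\widehat\lambda_{\mathrm{core}}$ is the largest scale that is added for every $w$, or $0$ if there is none.

\begin{proposition}[Closed form of the robust core]\label{prop:core}
Let $\Sigma\coloneqq\sum_{i\le n}\ell_i$, and let $\lambda^\circ$ be the largest grid point with $\Sigma(\lambda^\circ)\le c_n$. If $\lambda^\circ$ exists and $\Sigma(\lambda^\circ)\le c_n-1$, then $\widehat\lambda_{\mathrm{core}}=\lambda^\circ$. Otherwise $\widehat\lambda_{\mathrm{core}}=0$.

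In particular, $\widehat\lambda_{\mathrm{core}}=0$ if $\Sigma(\lambda_+)>c_n$ and at most one profile changes between any two adjacent grid points.
\end{proposition}
\begin{proof}
Points with $\Sigma>c_n$ are never added. If $\Sigma(\lambda^\circ)\le c_n-1$, then $\lambda^\circ$ is added for every $w$. Otherwise $w\equiv1$ excludes $\lambda^\circ$, while $w(\lambda)=\one\{\lambda\ne\lambda^\circ\}$ admits $\lambda^\circ$ and then excludes every smaller point. Under the conditions of the last claim, the grid point just above $\lambda^\circ$ has $\Sigma>c_n$, so $\Sigma(\lambda^\circ)>c_n-1$.
\end{proof}

Suppose that the runs are i.i.d., that the $e$-values have no atoms given $\Be$, and that $0<\lambda^\star<\lambda_+$. The first condition in the last claim holds with probability tending to one as $n$ grows. For each $n$, the second holds with probability tending to one as the mesh shrinks, since different runs almost surely have different breakpoints. Along sufficiently fine grids, $\Pr(\widehat\lambda_{\mathrm{core}}<\lambda^\star)$ thus tends to one. The bound in Theorem~\ref{thm:main}(ii) tends to zero as $q$ grows, uniformly over grids.

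\section{A Matching Lower Bound}\label{sec:lower}

Corollary~\ref{cor:cost} pays one factor of $\log T$ in the number of runs and another in the number of labels per run. Both are needed, even for procedures that request labels adaptively from an arbitrarily large unlabeled log.

\begin{theorem}[Oracle cost lower bound]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for $\alpha\le1/8$, $\eps\le1/200$, $T\ge\eps^{-16}$, and $\gamma_t=1/T$.
\begin{enumerate}
\item[(a)] Let $\kappa\ge\sqrt T$. There are a grid $\Lambda\subset[8,16]$ and a finite family of run distributions, each with $\esp[E_t\mid Y_t=0]\le1$ for all $t$, with the following property. Suppose that a calibration procedure, given any number of i.i.d.\ runs, is valid and has $\Pr(\widehat\lambda<\lambda^\star)\le\eps$ throughout the family. Then, maximizing over the family,
\begin{equation*}
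\max\esp[\text{oracle calls}]\ge\frac{c\log^2T}{\alpha\eps^2},
\qquad
\max\esp[\text{runs with a requested label}]\ge\frac{c\log T}{\alpha\eps^2}.
\end{equation*}
\item[(b)] For every $\kappa\ge1$, the same holds with a grid $\Lambda\subset[\log_2T,2\log_2T]$ and with both bounds divided by $\log\log T$.
\end{enumerate}
\end{theorem}

Part (a) matches the dependence on $T$ in Corollary~\ref{cor:cost} exactly. Part (b) matches it up to powers of $\log\log T$, even for $\kappa=1$. The proof uses the power requirement only through $\Pr(\widehat\lambda=0)\le\eps$, so the bounds apply to any valid procedure that rarely falls back.

The second inequality in part (a) shows that every method that labels whole runs needs $\Omega(T\log T/(\alpha\eps^2))$ calls. Labeling only the proposals that some scale accepts does not close the gap, since every run in that family has at least $\sqrt T/8$ of them.

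\section{Conclusions}

Calibrating a valid stopping rule does not require labeling the logged runs in full. Because the accepted sets of online $e$-BH overlap, order $\log^2T$ oracle calls give finite-sample FDR control and reach the best valid scale with high probability. This dependence on $T$ is optimal in the worst case.

Two questions remain. First, our rule is randomized and its constants are large. It saves labels only on long runs, and we do not claim a gain at horizons such as $T=30$ in the experiments of \citet{hegazy2026}. Estimating the sampling variance from the data may reduce the constants. Second, our upper and lower bounds differ by logarithmic factors in $\lambda_+/(\alpha\eps)$ and, for small $\kappa$, by powers of $\log\log T$. We also do not know whether fewer calls suffice when both $\kappa$ and $\lambda_+$ are bounded.

\begin{thebibliography}{99}
\bibitem[Aldirawi et~al.(2026)]{aldirawi2026} T.~Aldirawi, Y.~Li, and W.~Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.
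\bibitem[Angelopoulos(2026)]{angelopoulos2026} A.~N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.
\bibitem[Angelopoulos et~al.(2024)]{angelopoulos2024} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster. Conformal risk control. \emph{ICLR}, 2024.
\bibitem[Angelopoulos et~al.(2025)]{angelopoulos2025} A.~N. Angelopoulos, S.~Bates, E.~J. Cand\`es, M.~I. Jordan, and L.~Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. \emph{Annals of Applied Statistics}, 2025.
\bibitem[Aslam et~al.(2006)]{aslam2006} J.~A. Aslam, V.~Pavlu, and E.~Yilmaz. A statistical method for system evaluation using incomplete judgments. \emph{SIGIR}, 2006.
\bibitem[Assouad(1983)]{assouad1983} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris}, 1983.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
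\bibitem[Fischer et~al.(2024)]{fischer2024} L.~Fischer, Z.~Xu, and A.~Ramdas. An online generalization of the (e-)Benjamini--Hochberg procedure. arXiv:2407.20683, 2024.
\bibitem[Giles(2008)]{giles2008} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem[Hegazy et~al.(2026)]{hegazy2026} M.~Hegazy, M.~I. Jordan, and A.~Dieuleveut. Valid stopping in adaptive generator--verifier loops. arXiv:2610.06432, 2026.
\bibitem[Langberg and Schulman(2010)]{langberg2010} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.
\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky1983} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Prinster et~al.(2026)]{prinster2026} D.~Prinster, C.~Fannjiang, J.~W. Park, K.~Cho, A.~Liu, S.~Saria, and S.~Stanton. Conformal policy control. arXiv:2603.02196, 2026.
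\bibitem[Sabharwal and Sedghi(2017)]{sabharwal2017} A.~Sabharwal and H.~Sedghi. How good are my predictions? Efficiently approximating precision-recall curves for massive datasets. \emph{UAI}, 2017.
\bibitem[van Hasselt(2010)]{vanhasselt2010} H.~van Hasselt. Double Q-learning. \emph{NeurIPS}, 2010.
\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 1971.
\bibitem[Wang and Ramdas(2022)]{wang2022} R.~Wang and A.~Ramdas. False discovery rate control with e-values. \emph{Journal of the Royal Statistical Society, Series B}, 2022.
\bibitem[Xu et~al.(2024)]{xu2024} Z.~Xu, N.~Karampatziakis, and P.~Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.
\bibitem[Yu et~al.(2026)]{yu2026} Z.~Yu, Y.~Gu, V.~Partovi Nia, and M.~Asgharian. Conformal prediction under partial verification. arXiv:2610.10829, 2026.
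\bibitem[Zrnic and Cand\`es(2024)]{zrnic2024} T.~Zrnic and E.~J. Cand\`es. Active statistical inference. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{Proposition~\ref{prop:single}}
\begin{proof}
Fix $\lambda$ and write $F\coloneqq\ell(\lambda)$. If $F=0$, the estimate is zero, so assume $F>0$.

Place $A\in\acal(\lambda)$ in class $j\in\{0,\ldots,D-1\}$ if $2^{j-1}<|A|\le2^j$. For each nonempty class, let $A_j$ be its largest set and put
\begin{equation*}
F_j\coloneqq2^{-j}\sum_{s\in A_j}Z_s\le F,
\qquad
\omega\coloneqq\sum_jF_j/F.
\end{equation*}
Then $\omega\le D$. Since $s\in A_j$ implies $2^j\ge r_s$, we also have $F\omega\le\sum_sZ_s\sum_{j:2^j\ge r_s}2^{-j}\le2\psi$.

Order $A_j$ so that every set of class $j$ is an initial segment. Let $U_k$ be the partial sums of the independent centered variables $2^{1-j}Z_s(\xi_s/\pi_s-1)$ in this order. Every set $A$ of class $j$ satisfies $|\widehat f(A)-\FDP(A)|\le\max_k|U_k|$. A summand vanishes if $\pi_s=1$, and otherwise $1/\pi_s\le2^j/b$. The summands are therefore bounded by $2/b$ in absolute value, and their variances add up to at most $4F_j/b$.

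For $0<x\le F$, set $\vartheta\coloneqq bx/(8F)$ and $z\coloneqq bx^2/(16F)$. Then $2\vartheta/b\le1$ and $\vartheta x=2z$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation*}
\esp\cosh(\vartheta U_{|A_j|})\le\exp(4\vartheta^2F_j/b)=\exp(zF_j/F).
\end{equation*}
Doob's inequality for the nonnegative submartingale $\cosh(\vartheta U_k)-1$ yields
\begin{equation*}
\Pr\Bigl(\max_k|U_k|\ge x\Bigr)
\le\frac{e^{zF_j/F}-1}{\cosh(2z)-1}
\le\frac{F_j}F\cdot\frac2{e^z-1}.
\end{equation*}
The last step uses convexity in the numerator and $\cosh(2z)-1\ge(e^z-1)^2/2$.

The gap $\Gamma\coloneqq F-\FDP(\widehat A(\lambda))$ lies in $[0,F]$ and is at most $2\max_A|\widehat f(A)-\FDP(A)|$. A union bound over the classes gives, for every $z>0$,
\begin{equation*}
\Pr\Bigl(\frac{b\Gamma^2}{64F}\ge z\Bigr)
\le\min\Bigl\{1,\frac{2\omega}{e^z-1}\Bigr\}
\le\min\{1,(1+2\omega)e^{-z}\}.
\end{equation*}
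For values of $z$ that correspond to $x>F$, this holds because the event is empty. Integrating over $z$ gives $\esp[\Gamma^2]\le64F\{1+\log(1+2\omega)\}/b$.

Given $\widehat A(\lambda)=A$, the variable $\widehat f'(A)$ has mean $\FDP(A)$ and variance at most $|A|^{-2}\sum_{s\in A}Z_sr_s/b\le F/b$. The mean squared error is thus at most $65F\{1+\log(1+2\omega)\}/b$. If $W\ge D$, the claim follows from $\omega\le W$. Otherwise it follows from $F\omega\le2\psi$ and the concavity bound $\log(1+2\omega)\le\log(1+2W)+\omega/W$.
\end{proof}

\subsection{Proposition~\ref{prop:multi}}
\begin{proof}
Let $\bar\psi$ be the average of $\psi$ over the first $q$ runs, and let $\mathcal E$ be the event that $W=D$ or $\bar\psi\le\lambda_+/\delta^2$. By Lemma~\ref{lem:null} and Markov's inequality, $\Pr(\mathcal E^c)\le\delta^2$. This is the only use of (A2), and it is not needed when $W=D$.

Condition on $\Be$ and the runs, assume $\mathcal E$, and fix $\lambda$, which we drop from the notation. If $W<D$, then $2\bar\psi/W\le\delta^2$. Proposition~\ref{prop:single} therefore gives
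\begin{equation*}
\esp\bigl[(\widehat\ell_I^{\,b}-\ell_I)^2\bigr]\le\sigma^2/b,
\qquad
\sigma^2\coloneqq V(\bar\ell+\delta^2).
\end{equation*}
This also holds for $b=1/2$, since $\ell_I^2\le\ell_I$. A level-$l$ difference has second moment at most $2\sigma^2(2^{-l}+2^{1-l})=6\sigma^22^{-l}$, so $\mathrm{Var}(G)\le\sigma^22^{-L}$. The means telescope to $\esp[\widehat\ell_I^{\,2^L}]$, so the squared bias is also at most $\sigma^22^{-L}$. By the choice of $L$,
\begin{equation*}
\esp[(G-\bar\ell)^2]\le\delta^2(\bar\ell+\delta^2)/8.
\end{equation*}

If $|\sqrt{G_+}-\sqrt{\bar\ell}|>\delta$, then $|G-\bar\ell|\ge|G_+-\bar\ell|>\delta\max\{\delta,\sqrt{\bar\ell}\}$, and hence $(G-\bar\ell)^2>\delta^2(\bar\ell+\delta^2)/2$. This has probability at most $1/4$. The median violates the bound only if at least half of the copies do. By Hoeffding's inequality, that has probability at most $e^{-n_{\mathrm{rep}}/8}\le e^{-u}$. Both $\widetilde\ell$ and $\bar\ell$ are constant on each of at most $M$ classes of scales, and $Me^{-u}=1/(2q)$. This proves Equation~(\ref{eq:accuracy}) with the stated probability.

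A level-$l$ difference costs at most $6\cdot2^lH\log(eT)$ calls in expectation. One copy of $G$ thus costs at most $36(L+1)^22^LH\log(eT)$. The cost bound follows from $n_{\mathrm{rep}}\le10u$ and $2^L\le32V/\delta^2=16Vq/u$.
\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}
\begin{proof}
The theorem is immediate if $\delta\ge1$, so assume $\delta<1$. Note that $1/q\le\delta^2$. Part (iii) follows from Proposition~\ref{prop:multi}.

\emph{Validity.} Let $\ell'_1,\ldots,\ell'_q$ be the profiles of calibration runs $q+1,\ldots,2q-1$ and of the test run, and let $\bar\ell'$ be their average. These runs enter only the analysis. They are exchangeable given $\Be$, the first $q$ runs, and the sampling variables. Hence $\esp[\ell(\lambda^\dagger)]=\esp[\bar\ell'(\lambda^\dagger)]$.

Pair run $i$ with the run behind $\ell'_i$, and swap each pair according to an independent fair sign $\varsigma_i$. This preserves the joint law, the curve $\bar\ell+\bar\ell'$, and the partition of $\Lambda$ into at most $M$ classes. At a fixed scale, $\sqrt{\bar\ell'}>\sqrt{\bar\ell}+\delta$ implies $\bar\ell'-\bar\ell>\delta\sqrt{\bar\ell+\bar\ell'}$. Since $\sum_i(\ell'_i-\ell_i)^2\le q(\bar\ell+\bar\ell')$, Hoeffding's inequality over the signs gives
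\begin{equation*}
\Pr\nolimits_\varsigma\Bigl(\sum_i\varsigma_i(\ell'_i-\ell_i)>q\delta\sqrt{\bar\ell+\bar\ell'}\Bigr)\le e^{-q\delta^2/2}=e^{-u}.
\end{equation*}
By a union bound, $\sqrt{\bar\ell'}\le\sqrt{\bar\ell}+\delta$ on all of $\Lambda$ with probability at least $1-1/(2q)$.

Combining this with Equation~(\ref{eq:accuracy}), we have $\bar\ell'(\lambda^\dagger)\le(\sqrt\alpha+4\delta)^2$ outside an event of probability at most $\delta^2+1/q\le2\delta^2$. Losses are at most one, so
\begin{equation*}
\esp[\ell(\lambda^\dagger)]\le(\sqrt\alpha+4\delta)^2+2\delta^2\le(\sqrt\alpha+5\delta)^2.
\end{equation*}
The last step of the algorithm multiplies this expectation by $\alpha/(\sqrt\alpha+5\delta)^2$. This proves part (i), because $\FDP(R_\tau(\widehat\lambda))\le\ell(\widehat\lambda)$ whenever $\tau\le\tau_\kappa(\widehat\lambda)$.

\emph{Power.} Given $\Be$, the variables $\ell_i(\lambda^\star)\in[0,1]$ are i.i.d.\ with mean and variance at most $\alpha$. Set $x\coloneqq2\delta\sqrt\alpha+\delta^2$. Then $\alpha+x=(\sqrt\alpha+\delta)^2$ and $x^2\ge\delta^2(2\alpha+2x/3)$. Bernstein's inequality gives
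\begin{equation*}
\Pr\bigl(\bar\ell(\lambda^\star)>\alpha+x\bigr)\le\exp\Bigl(-\frac{qx^2}{2\alpha+2x/3}\Bigr)\le e^{-q\delta^2}\le\frac1{2q}.
\end{equation*}
If $\bar\ell(\lambda^\star)\le\alpha+x$ and Equation~(\ref{eq:accuracy}) holds, then $\lambda^\dagger\ge\lambda^\star$. The last step discards $\lambda^\dagger$ with probability $1-(1+5\delta/\sqrt\alpha)^{-2}\le10\delta/\sqrt\alpha$. Therefore
\begin{equation*}
\Pr(\widehat\lambda<\lambda^\star)\le2\delta^2+10\delta/\sqrt\alpha\le12\delta/\sqrt\alpha.
\end{equation*}

\emph{The corollary.} Take the least $q$ with $12\delta\le\eps\sqrt\alpha$. It has the stated order because $u\le\log(6q^2T^2)$. Since $q\ge2$ and $u$ increases with $q$, minimality gives $\delta\ge\eps\sqrt\alpha/(12\sqrt2)$. Write $\Xi\coloneqq\log(e\lambda_+/(\alpha\eps))$. Each of $H$, $V$, and $\log(V/\delta)$ is $O(\Xi)$, and $q=O(\Xi\log(eT)/(\alpha\eps^2))$. Substituting in part (iii) completes the proof.
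\end{proof}

\subsection{Theorem~\ref{thm:lower}}

We first build a sequence of rounds on which nearby scales pass through freely prescribed accepted sets. Fix integers $K,N\ge2$, a number $\lambda_0>0$, and sets $J_1,\ldots,J_N\subseteq\{1,\ldots,K-1\}$. Each round belongs to a \emph{layer} $j\in\{0,\ldots,K\}$ and has $a_s=2N\lambda_02^j$. Put $w_0\coloneqq1$ and $w_j\coloneqq2^{j-1}$ for $j\ge1$, so that $w_0+\cdots+w_j=2^j$.

The \emph{stream} begins with $Nw_j$ rounds of each layer $j$, followed by phases $i=1,\ldots,N$. Each phase contains, for every $j$, one block of $w_j$ consecutive rounds of layer $j$. In phase $i$, the blocks of $J_i\cup\{K\}$ come first, in increasing order, and the other blocks follow. The stream has length $2N2^K$. The grid consists of the scales
\begin{equation*}
\lambda_i\coloneqq\frac{2N\lambda_0}{N+i-1/2}\in(\lambda_0,2\lambda_0),\qquad i=1,\ldots,N.
\end{equation*}
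The \emph{top} of a nonempty accepted set is the highest layer that it meets. Let $\beta\coloneqq1+1/N$.

\begin{lemma}[Prescribing the accepted sets]\label{lem:embed}
As $t$ ranges over the stream, the tops of the nonempty sets $R_t(\lambda_i)$ are exactly the elements of $J_i\cup\{K\}$. In such a set with top $j$, the fraction of rounds in layer $j'\le j$ lies between $\beta^{-1}w_{j'}2^{-j}$ and $\beta w_{j'}2^{-j}$.
\end{lemma}
\begin{proof}
Let $C_j(t)$ count the rounds up to time $t$ in layers $0,\ldots,j$. Call $j$ \emph{open} if $2N\lambda_02^j\le\lambda_iC_j(t)$, that is, if $C_j(t)\ge(N+i-1/2)2^j$. If $j$ is open, then $k=C_j(t)$ is feasible in Equation~(\ref{eq:ebh}), so all these rounds are accepted. Conversely, an accepted set with top $j$ consists of exactly these rounds. Then $k_t(\lambda_i)=C_j(t)$, and so $j$ is open. The top is therefore the largest open layer, and nothing is accepted if no layer is open.

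At the start of phase $i$, $C_j=(N+i-1)2^j$. Thus $j$ opens exactly when that phase has added at least $2^{j-1}$ rounds to layers $0,\ldots,j$. Consider the phase up to the end of block $K$. During this time layer $0$ receives nothing, so it stays closed, and the layers below any $j\ge1$ receive at most $2^{j-1}-1$ rounds in total. Hence $j$ is closed before its own block starts and open once that block ends. The tops therefore run through $J_i$ and then $K$, which remains the top afterward.

Finally, at any time during the phases there is an integer $k\ge N$ such that each layer $j'$ has between $kw_{j'}$ and $(k+1)w_{j'}$ rounds. This gives the stated fractions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\begin{equation*}
K\coloneqq\lfloor\tfrac14\log_2T\rfloor-1,\qquad N\coloneqq2^K,\qquad\eta\coloneqq100\eps,\qquad\zeta\coloneqq2^{-K/2}.
\end{equation*}
Then $K\ge29$, $\eta\le1/2$, and $\zeta\le2T^{-1/8}\le2\eps^2$. The length of the stream lies in $[\sqrt T/8,\sqrt T/2]$.

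A run places the stream at a uniformly random offset among the $T$ rounds, independently of the labels of its layers. Within the stream, $E_t=T/(\alpha a_t)$. All other rounds are null and have $E_t=0$, so they are never accepted. The verifier score is $E_t$, and all rounds of one layer share a label. We may let each proposal encode its label, so that the oracle is a deterministic function of the proposal.

Both families are indexed by $\theta\in\{1,\ldots,m\}^d$, where $m^d\le N$. Let $v^{(1)},\ldots,v^{(N)}$ list all such vectors, with repetitions if needed. Let $h(v,\theta)$ be the fraction of coordinates in which $v$ and $\theta$ differ, and write $\rho_\theta(\lambda)\coloneqq\esp_\theta[\ell(\lambda)]$. We will arrange that
\begin{equation}\label{eq:separation}
\rho_\theta(\lambda_i)\le\alpha\ \text{ if }v^{(i)}=\theta,
\qquad
\rho_\theta(\lambda_i)\ge\alpha(1-\eps)\Bigl(1+\frac\eta4h(v^{(i)},\theta)\Bigr)\ \text{ for all }i.
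\end{equation}
To check this we use $\beta^{-2}(1+2\zeta)^{-1}\ge1-4\zeta\ge1-\eps$, and we abbreviate $h=h(v^{(i)},\theta)$.

\emph{Family (a).} Take $\lambda_0=8$, $m=2$, $d=\lfloor(K-1)/4\rfloor$, and $p=8\alpha/\{\beta(3-\eta)\}\le4\alpha\le1/2$. For $g=1,\ldots,d$, call layers $4g-3$ and $4g-1$ options $1$ and $2$ of coordinate $g$. Obtain $J_i$ from $\{1,\ldots,4d\}$ by deleting option $v^{(i)}_g$ of each coordinate $g$. At most one layer is null in a run. For each $g$, option $\theta_g$ is null with probability $p(1+\eta)/(2d)$, and the other option is null with probability $p(1-\eta)/(2d)$. With the remaining probability $1-p$, no layer is null.

Since $\kappa$ exceeds the length of the stream, $\tau_\kappa=T$. By Lemma~\ref{lem:embed}, the loss at $\lambda_i$ is within a factor $\beta$ of $1/2$ if the null layer belongs to $J_i$. It is within a factor $\beta$ of $1/4$ if the null layer was deleted, because the next layer belongs to $J_i$. Hence $\rho_\theta(\lambda_i)$ is within a factor $\beta$ of $p(3-\eta+2\eta h)/8$. This gives Equation~(\ref{eq:separation}).

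\emph{Family (b).} Take $\lambda_0=\log_2T$, $m=\lfloor K/2\rfloor$, $d=\lfloor K/\log_2m\rfloor$, and $p=\alpha/\{\beta(1-\eta/2+\zeta)\}\le2\alpha$. Each run has a type $g$, uniform on $\{1,\ldots,d\}$, which we reveal to the procedure. Its stream uses $J_i=\{v^{(i)}_g\}$. Layers $0,\ldots,m$ are null independently with probability $p$, except that layer $\theta_g$ has probability $p(1-\eta)$. Higher layers are never null.

Let $\phi_j\coloneqq2^{-j}\sum_{j'\le j}w_{j'}\one\{\text{layer }j'\text{ is null}\}$. The first nonempty accepted set always belongs to $\acal(\lambda_i)$. For every $\kappa$, Lemma~\ref{lem:embed} therefore gives
\begin{equation*}
\beta^{-1}\phi_j\le\ell(\lambda_i)\le\beta(\phi_j+\phi_K),\qquad j=v^{(i)}_g.
\end{equation*}
Given $g$, the mean of $\phi_j$ is $p(1-\eta/2)$ if $j=\theta_g$ and at least $p(1-\eta/4)$ otherwise. The mean of $\phi_K$ is at most $p2^{m-K}\le p\zeta$. Averaging over $g$ gives $\rho_\theta(\lambda_i)\le\alpha$ when $h=0$, and $\rho_\theta(\lambda_i)\ge\alpha\beta^{-2}(1+\eta h/4)/(1+2\zeta)$ in general. This is again Equation~(\ref{eq:separation}).

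\emph{The statistics are $e$-values.} There are at least $T/2$ offsets, so a given round occupies a given position of the stream with probability at most $2/T$. In particular, $\Pr(Y_t=0)\ge1/2$. Layer $j$ has $2Nw_j$ rounds, so
\begin{equation*}
\esp[E_tZ_t]\le\frac2{\alpha\lambda_0}\sum_jw_j2^{-j}\Pr(\text{layer }j\text{ is null}).
\end{equation*}
The sum equals $p/2\le2\alpha$ in family (a). It is at most $p(m+2)/2\le\alpha K$ in family (b). In both cases $\esp[E_tZ_t]\le1/2$, and hence $\esp[E_t\mid Y_t=0]\le1$.

\emph{A successful procedure estimates $\theta$.} Set $\widehat v\coloneqq v^{(i)}$ if $\widehat\lambda=\lambda_i$, and $\widehat v\coloneqq v^{(1)}$ if $\widehat\lambda=0$. By Equation~(\ref{eq:separation}), $\lambda^\star>0$, so $\Pr_\theta(\widehat\lambda=0)\le\eps$. Validity and independence of the test run give
\begin{equation*}
\alpha\ge\esp_\theta[\rho_\theta(\widehat\lambda)]\ge\alpha(1-\eps)\Bigl(1-\eps+\frac\eta4\bigl(\esp_\theta[h(\widehat v,\theta)]-\eps\bigr)\Bigr).
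\end{equation*}
If $\esp_\theta[h(\widehat v,\theta)]\ge1/4$, the right-hand side is at least $\alpha(1-\eps)(1+5\eps)>\alpha$. Therefore
\begin{equation}\label{eq:hamming}
\esp_\theta[h(\widehat v,\theta)]<1/4\qquad\text{for every }\theta.
\end{equation}

\emph{Information in one call.} In family (a), a call to an option of coordinate $g$ is \emph{charged} to $g$, and we let it reveal the labels of both options of $g$ in that run. In family (b), a call to one of the layers $0,\ldots,m$ in a run of type $g$ is charged to $g$. Calls to all other rounds have known answers and are free. So are calls to layers that have already been revealed. A run admits at most $d$ charged calls in family (a), and at most $m+1$ in family (b). Let $B_g$ count the calls charged to $g$, and put $B\coloneqq\max_\theta\esp_\theta[\sum_gB_g]$.

Fix $g$ and the other coordinates of $\theta$. Let $P^j$ be the law with $\theta_g=j$. Let $P^0$ be the law obtained by replacing $\eta$ with $0$ in the null probabilities of coordinate $g$, keeping $p$ fixed. Scores and types have the same distribution under all these laws. Given the past, so does the answer to a call charged to another coordinate. In family (a), this holds because the two options of each coordinate have total probability $p/d$ under every law.

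For a call charged to $g$, consider the Kullback--Leibler divergence of the conditional law of its answer under $P^0$ from that under $P^j$. We bound its average over $j=1,\ldots,m$ by a number $\chi$.
\begin{itemize}
\item In family (a), the call finds the null layer with conditional probability at most $(p/d)/(1-p)\le8\alpha/d$, and this probability is the same under all the laws. In that event, the null option is a fair coin under $P^0$ and has probabilities $(1\pm\eta)/2$ under $P^j$. Since $-\frac12\log(1-\eta^2)\le\eta^2$, we may take $\chi=8\alpha\eta^2/d$.
\item In family (b), the divergence vanishes unless the call concerns layer $j$. In that case it is at most the chi-squared divergence $p\eta^2/\{(1-\eta)(1-p+p\eta)\}\le8\alpha\eta^2$. We may take $\chi=8\alpha\eta^2/m$.
\end{itemize}

\emph{Change of measure.} Halt the procedure just before $B_g$ would exceed $8B/d$. Let $\mathcal G_j$ be the event that it is not halted and $\widehat v_g=j$. By the chain rule, the laws of the halted transcript satisfy $m^{-1}\sum_j\mathrm{KL}(P^0\|P^j)\le8B\chi/d$. The events $\mathcal G_j$ are disjoint, so Pinsker's and Jensen's inequalities give
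\begin{equation*}
\frac1m\sum_{j=1}^mP^j(\mathcal G_j)\le\frac1m+\sqrt{4B\chi/d}.
\end{equation*}
Now average over uniform $g$ and uniform $\theta$. By Markov's inequality, the average probability of halting is at most $1/8$. Equation~(\ref{eq:hamming}) then yields
\begin{equation*}
\frac34<\frac12+\frac18+\sqrt{4B\chi/d},
\qquad\text{so}\qquad
B>\frac d{256\chi}.
\end{equation*}

In family (a), this reads $B>d^2/(2048\alpha\eta^2)$ with $d\asymp\log T$. In family (b), it reads $B>dm/(2048\alpha\eta^2)$ with $m\asymp\log T$ and $d\asymp\log T/\log\log T$. These are the bounds on oracle calls. Dividing by the largest possible number of charged calls per run gives the bounds on the number of runs.
\end{proof}

\end{document}
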